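# A Short Proof That Moment Matching Is Asymptotically Equivalent to Optimal Control Variates for Gaussian Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features make kernel methods affordable on large data sets, and their accuracy depends on how the frequencies are sampled. For the Gaussian kernel, the main theorem of Shen, Yang, and Wang (2017) says that matching the first two moments of $m$ frequencies is asymptotically equivalent to using those moments as optimal control variates. The estimators differ by $o_p(m^{-1/2})$ and their variances by $o(m^{-1})$. We give a short, self-contained proof. Both estimators are averages of one function, whose Gaussian mean is stationary under affine changes of the argument. Their difference is therefore at most a constant times the square of an ordinary sampling error. This one inequality gives both assertions, with the remainders $O_p(m^{-1})$ and $O(m^{-3/2})$.

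## 1 Introduction

Exact kernel methods become expensive as the training set grows. The random features of (Rahimi and Recht 2007) reduce the cost by writing a shift-invariant kernel as an expectation and replacing it with an average over $m$ random frequencies. Any reduction in the variance of that average lowers the number of features required.

For the Gaussian kernel, (Shen, Yang, and Wang 2017) propose to center and whiten the frequencies, so that their sample mean and covariance are exactly right. Their main result (Theorem 2 and Corollary 2) compares the resulting estimator $E_{MM}$ with the optimal control variate estimator $E^*_{CV}$, and likewise their variances:

$$E_{MM}=E^*_{CV}+o_p(m^{-1/2}),\qquad V_{MM}=V^*_{CV}+o(m^{-1}). \tag{1}$$

A proof faces two obstacles. Whitening couples all the samples through the inverse square root of a random matrix. Also, the first assertion does not imply the second, since a remainder that is small in probability may have a large variance. Existing arguments compute the linear term of the inverse square root, and obtain the variance from a further expansion of mixed moments.

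In this paper, we avoid both computations by adding the control terms to the integrand *before* expanding. This leaves $E_{MM}$ unchanged, because the controls average to zero on a matched sample. It also leaves no first-order term to compute. What remains is a deterministic quadratic bound that holds however badly conditioned the sample covariance is, so it controls the variance too. The tools are Gaussian integration by parts, Taylor's formula and the fourth moment of a sample mean. No result of the original paper is assumed.

## 2 Background and Related Work

This section fixes notation and then reviews the earlier arguments.

### Monte Carlo Method

Fix $\mathbf x,\mathbf y\in\mathbb R^d$ and a bandwidth $\sigma>0$, and put

$$\mathbf c=\mathbf x-\mathbf y,\quad \Sigma=\sigma^{-2}I,\quad \mathbf a=\mathbf c/\sigma,\quad v=|\mathbf a|^2=\mathbf c^\top\Sigma\mathbf c,\quad k=e^{-v/2}.$$

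Thus $k$ is the kernel value to be estimated. We write $|\cdot|$ for the Euclidean or Frobenius norm. For a complex random variable, $\|X\|_{L^2}^2=\mathbb E|X|^2$ and $\operatorname{Var}X=\|X-\mathbb EX\|_{L^2}^2$.

The frequencies are $\mathbf w_j=\mathbf g_j/\sigma$, where $\mathbf g_1,\dots,\mathbf g_m$ are independent copies of $\mathbf g\sim\mathcal N_d(\mathbf 0,I)$. Angle brackets denote averages over the sample, as in $\langle\varphi(\mathbf g)\rangle=m^{-1}\sum_j\varphi(\mathbf g_j)$. With $s=\mathbf a^\top\mathbf g\sim\mathcal N(0,v)$, we have $\mathbb Ee^{-is}=k$. The Monte Carlo estimator and its variance are

$$E_{MC}=\langle e^{-is}\rangle,\qquad V_{MC}=(1-k^2)/m.$$

For a $C^1$ function $\varphi$ whose gradient grows at most polynomially, integration by parts against the normal density gives

$$\mathbb E[\mathbf g\,\varphi(\mathbf g)]=\mathbb E[\nabla\varphi(\mathbf g)]. \tag{2}$$

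### Related Work

Matching two moments was proposed as quadratic resampling in (Barraquand 1995). Its asymptotic comparison with moment controls appears in (Boyle, Broadie, and Glasserman 1997). The statement (1) is from (Shen, Yang, and Wang 2017), where the proofs are deferred to a longer version that we have not been able to consult.

The estimator $E_{MM}$ also arises in normality testing, as the empirical characteristic function of the scaled residuals. A functional limit theorem for it is proved in (Henze and Wagner 1997). The method, reviewed in (Ebner and Henze 2020, Section 2), inserts the first-order expansion of the inverse square root of the sample covariance into Taylor's formula. It yields an approximation in probability of the kind in (1), which does not by itself control the variance.

The closest work on the variance is (Liu 2025). For the symmetric square root, its Theorem 2.2(i) gives the asymptotic variance for smooth compactly supported integrands, with error $O(m^{-3/2})$. Its Proposition 2.2 treats a larger class that includes sines and cosines, and so implies the second half of (1). The route passes through five mixed-moment expansions (Lemma 4.1), the expansion of the inverse square root, and a six-term variance formula (Lemma 4.2). That work also treats non-Gaussian samples and rough integrands, which we do not.

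Our ingredients have precedents. Subtracting a polynomial that a rule integrates exactly is standard in quadrature. Making an average insensitive to estimated parameters is the orthogonality principle of (Neyman 1959), which is applied to Hermite moments of standardized normal data in (Bontemps and Meddahi 2005). Treating small and large sampling errors separately is a classical way to bound moments (Cramér 1946). Our contribution is to combine these into one brief proof of both halves of (1).

## 3 Methodology

We define the estimator, prove the results under their original numbering, and then examine the hypotheses.

### Moment Matching

Let $m>d$, and put $\boldsymbol\mu=\langle\mathbf g\rangle$ and $S=\langle\mathbf g\mathbf g^\top\rangle-\boldsymbol\mu\boldsymbol\mu^\top$. Almost surely $S$ is positive definite. In standardized units, Algorithm 1 of (Shen, Yang, and Wang 2017) factors $S=AA^\top$ and computes

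$$\mathbf z_j=A^{-1}(\mathbf g_j-\boldsymbol\mu),\qquad E_{MM}=\langle e^{-i\mathbf a^\top\mathbf z}\rangle .$$

The matched frequencies are $\mathbf z_j/\sigma$, and $V_{MM}=\operatorname{Var}E_{MM}$. By construction,

$$\langle\mathbf z\rangle=\mathbf 0,\qquad\langle\mathbf z\mathbf z^\top\rangle=I. \tag{3}$$

**Definition 1.** *A square root is a measurable choice of a real $d\times d$ matrix $A(S)$ with $A(S)A(S)^\top=S$ for each positive definite $S$. It is regular if $A(S)=I+O(|S-I|)$ as $S\to I$.*

Both usual choices are regular. For the symmetric positive root, this follows from $|\sqrt\lambda-1|\le|\lambda-1|$. The Cholesky factor equals $I$ at $I$ and is smooth, since it is computed by arithmetic operations and square roots of positive pivots.

The original paper does not name its square root. We show under Discussions that the first half of (1) needs some restriction on the root, and that the second half needs none.

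### Theoretical Analysis

The control variate estimator with coefficients $\beta_1,\beta_2$ is

$$E_{CV}=\Big\langle e^{-is}+i\beta_1s+\tfrac12\beta_2(s^2-v)\Big\rangle ,\qquad V_{CV}=\operatorname{Var}E_{CV}. \tag{4}$$

Everything rests on its summand at $\beta_1=\beta_2=k$:

$$h(\mathbf g)=e^{-is}+iks+\tfrac12k(s^2-v),\qquad s=\mathbf a^\top\mathbf g .$$

Its derivatives are

$$\nabla h=(ik-ie^{-is}+ks)\,\mathbf a,\qquad \nabla^2h=(k-e^{-is})\,\mathbf a\mathbf a^\top .$$

The Hessian is bounded, and both derivatives have mean zero because $\mathbb Ee^{-is}=k$. By (2),

$$\mathbb E[\nabla h(\mathbf g)]=\mathbf 0,\qquad \mathbb E[\nabla h(\mathbf g)\,\mathbf g^\top]=\mathbb E[\nabla^2h(\mathbf g)]=0. \tag{5}$$

These identities say that an affine perturbation of $\mathbf g$ has no first-order effect on the mean of $h$. They also identify the optimal coefficients. Write $\hat{\boldsymbol\mu}=\langle\mathbf w\rangle$ and $\hat\Sigma=\langle\mathbf w\mathbf w^\top\rangle$.

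**Theorem 1.** *The estimator (4) satisfies*

$$E_{CV}=E_{MC}+\beta_1(i\mathbf c^\top\hat{\boldsymbol\mu})+\tfrac12\beta_2(\mathbf c^\top\otimes\mathbf c^\top)\operatorname{vec}(\hat\Sigma-\Sigma),$$

*and its variance is smallest at $\beta_1^*=\beta_2^*=k$.*

*Proof.* The formula restates (4), since $(\mathbf c^\top\otimes\mathbf c^\top)\operatorname{vec}M=\mathbf c^\top M\mathbf c$. By (2) and (5),

$$\mathbb E[h\,\mathbf g]=\mathbb E[\nabla h]=\mathbf 0,\qquad \mathbb E[h\,(\mathbf g\mathbf g^\top-I)]=\mathbb E[\nabla h\,\mathbf g^\top]=0 .$$

Together with $\mathbb Es^3=0$, this shows that $h$, $s$ and $s^2-v$ are pairwise uncorrelated. As $\operatorname{Var}s^2=2v^2$, we get

$$mV_{CV}=\operatorname{Var}h+|\beta_1-k|^2v+\tfrac12|\beta_2-k|^2v^2, \tag{6}$$

which is smallest at $\beta_1=\beta_2=k$. ∎

The optimal estimator is therefore $E^*_{CV}=\langle h(\mathbf g)\rangle$, with variance $V^*_{CV}=m^{-1}\operatorname{Var}h$.

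**Corollary 1.** *If $\mathbf c\ne\mathbf 0$, then*

$$V^*_{CV}=V_{MC}\big(1-\rho_1^2-\tfrac12\rho_2^2\big),\qquad \rho_1^2=\frac{k^2v}{1-k^2},\quad \rho_2^2=\frac{k^2v^2}{1-k^2}.$$

*Proof.* At $\beta_1=\beta_2=0$, equation (6) reads $1-k^2=mV^*_{CV}+k^2v+\tfrac12k^2v^2$. ∎

We now come to the main theorem. Here $d$, $\mathbf c$ and $\sigma$ are arbitrary and fixed, and $m\to\infty$.

**Theorem 2.** *For every regular square root,*

$$E_{MM}=E_{MC}+\beta_1^*(i\mathbf c^\top\hat{\boldsymbol\mu})+\tfrac12\beta_2^*(\mathbf c^\top\otimes\mathbf c^\top)\operatorname{vec}(\hat\Sigma-\Sigma)+R,$$

*where $\|R\|_{L^2}=O(m^{-1})$.*

*Proof.* By (3), the control terms in $h$ average to zero over the $\mathbf z_j$. Hence $E_{MM}=\langle h(\mathbf z)\rangle$, and

$$R=E_{MM}-E^*_{CV}=\langle h(\mathbf z)-h(\mathbf g)\rangle .$$

Define the sampling error

$$\varepsilon=|\langle\mathbf g\rangle|+|\langle\mathbf g\mathbf g^\top-I\rangle|+|\langle\nabla h(\mathbf g)\rangle|+|\langle\nabla h(\mathbf g)\,\mathbf g^\top\rangle| ,$$

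and note that $|S-I|\le\varepsilon+\varepsilon^2$ and $\langle|\mathbf g|^2\rangle\le d+\sqrt d\,\varepsilon$. We claim that

$$|R|\le C\varepsilon^2 . \tag{7}$$

The constant $C$ and all implied constants below are deterministic and independent of $m$.

By regularity, there is a constant $\varepsilon_0\in(0,1]$ such that $\varepsilon\le\varepsilon_0$ implies $|A-I|=O(\varepsilon)$ and $|A-I|\le\frac12$. In that case $A^{-1}$ has operator norm at most $2$, and

$$\mathbf z_j-\mathbf g_j=\mathbf p+Q\mathbf g_j,\qquad \mathbf p=-A^{-1}\boldsymbol\mu=O(\varepsilon),\quad Q=A^{-1}(I-A)=O(\varepsilon).$$

Since the Hessian of $h$ is bounded, Taylor's formula gives

$$R=\mathbf p^\top\langle\nabla h(\mathbf g)\rangle+\operatorname{tr}\big(Q^\top\langle\nabla h(\mathbf g)\,\mathbf g^\top\rangle\big)+O\big(\langle|\mathbf p+Q\mathbf g|^2\rangle\big),$$

and each term is $O(\varepsilon^2)$.

If instead $\varepsilon>\varepsilon_0$, we use $h(\mathbf u)=O(1+|\mathbf u|^2)$ and $\langle|\mathbf z|^2\rangle=d$ to get $R=O(1+\varepsilon)=O(\varepsilon^2)$. This proves (7).

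Finally, by (5), each real coordinate of the four averages in $\varepsilon$ is the mean of $m$ independent copies of a centered variable $X$ with finite fourth moment. For such a mean,

$$\mathbb E\big[\langle X\rangle^4\big]=\frac{\mathbb EX^4+3(m-1)(\mathbb EX^2)^2}{m^3}=O(m^{-2}).$$

Therefore $\mathbb E|R|^2\le C^2\,\mathbb E\varepsilon^4=O(m^{-2})$. ∎

**Corollary 2.** *For every regular square root,*

$$E_{MM}=E^*_{CV}+O_p(m^{-1}),\qquad V_{MM}=V^*_{CV}+O(m^{-3/2}).$$

*In particular (1) holds. If $\mathbf c\ne\mathbf 0$, then $V_{MM}<V_{MC}$ for all large $m$.*

*Proof.* The first estimate follows from Markov's inequality. The triangle inequality in $L^2$ gives

$$\big|\sqrt{V_{MM}}-\sqrt{V^*_{CV}}\big|\le\|R\|_{L^2}=O(m^{-1}),$$

and the second estimate follows because $V^*_{CV}\le V_{MC}\le m^{-1}$. By Corollary 1, $V_{MC}-V_{MM}=k^2(v+\frac12v^2)/m+O(m^{-3/2})$, which is eventually positive when $v>0$. ∎

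### Discussions

The proof of (1) is now complete. The following points concern its scope.

**Dimension and arbitrary square roots.** The constant in Theorem 2 may depend on $d$. The constant in the variance estimate can be chosen independently of $d$, by the classical rotation invariance of normal residuals.

**Proposition 1.** *For every square root and all $m>d\ge1$,*

$$|V_{MM}-V^*_{CV}|\le C_v\,m^{-3/2},$$

*where $C_v$ depends only on $v$.*

*Proof.* Let $G$ and $Z$ be the $m\times d$ matrices with rows $\mathbf g_j^\top$ and $\mathbf z_j^\top$. Let $U$ be an orthogonal $m\times m$ matrix that fixes the all-ones vector. Replacing $G$ by $UG$ preserves its law, leaves $\boldsymbol\mu$, $S$ and $A$ unchanged, and replaces $Z$ by $UZ$. By (3), the vector $Z\mathbf a$ lies on the sphere

$$\Big\{\mathbf t\in\mathbb R^m:\ \sum_jt_j=0,\ \sum_jt_j^2=mv\Big\}.$$

The matrices $U$ act transitively on this sphere, so $Z\mathbf a$ is uniform on it. Hence $V_{MM}$, like $V^*_{CV}$, depends only on $m$ and $v$. Now apply Corollary 2 with $d=1$ and the positive root. ∎

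The first half of (1), in contrast, is false for some irregular roots. Changing $A=S^{1/2}$ to $A=-S^{1/2}$ conjugates $E_{MM}$. For the latter root, Theorem 2 therefore gives

$$\sqrt m\,(E_{MM}-E^*_{CV})=-2i\sqrt m\,\langle ks-\sin s\rangle+o_p(1).$$

By the central limit theorem, this does not tend to zero in probability when $\mathbf c\neq\mathbf 0$.

**Covariance conventions.** Using the divisor $m-1$ in the sample covariance multiplies each $\mathbf z_j$ by $\sqrt{1-1/m}$, for either usual root. This changes $E_{MM}$ by at most $\langle|\mathbf a^\top\mathbf z|\rangle/m\le\sqrt v/m$. Centering $\hat\Sigma$ in Theorem 2 changes $R$ by $\frac k2\langle s\rangle^2$, and using the divisor $m-1$ there changes $R$ by at most a further $\langle s^2\rangle/(m-1)$. All these changes are $O(m^{-1})$ in $L^2$, so Theorem 2 and Corollary 2 hold under each convention.

**Other integrands.** Let $f:\mathbb R^d\to\mathbb R$ be $C^2$ with bounded Hessian. Put $\mathbf b=\mathbb E\nabla f(\mathbf g)$, $H=\mathbb E\nabla^2f(\mathbf g)$ and

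$$h(\mathbf u)=f(\mathbf u)-\mathbf b^\top\mathbf u-\tfrac12(\mathbf u^\top H\mathbf u-\operatorname{tr}H).$$

This $h$ has bounded Hessian, satisfies (5), and obeys $\langle f(\mathbf z)\rangle=\langle h(\mathbf z)\rangle$. The proof of Theorem 2 uses nothing else about $h$. As in Theorem 1, $h$ is uncorrelated with all polynomials of degree at most two. So, for a regular root,

$$\operatorname{Var}\langle f(\mathbf z)\rangle=\frac1m\Big(\operatorname{Var}f(\mathbf g)-|\mathbf b|^2-\tfrac12|H|^2\Big)+O(m^{-3/2}).$$

This recovers the variance formula of (Liu 2025, Theorem 2.2(i)) in standardized coordinates.

## 4 Conclusions and Discussions

We have derived the asymptotic equivalence of moment matching and optimal control variates, for both the estimators and their variances, from the single inequality (7). The proof also explains why moment matching reproduces the *optimal* coefficients. Under the Gaussian law, integration by parts turns orthogonality to the first two moments into insensitivity to affine perturbations, and whitening is such a perturbation.
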